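# Lossless Convexification with Active State Constraints: The Exact Failure Set for a Class of Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex relaxations of optimal control problems with controllable linear dynamics, non-convex control constraints, and a convex state constraint that may be active on an arbitrary set of times. From the problem data we construct a *failure set* of states. For time-invariant problems with free final time, under a constraint qualification of Slater or calmness type, an optimal relaxed control can be infeasible only while the state is in this set. For semialgebraic data the construction stops after at most $2n+2$ steps, where $n$ is the state dimension, and the closure of the failure set is the smallest closed set with this property. Its emptiness is then necessary and sufficient for all such solutions to be lossless, and it is decidable when the coefficients are rational. For time-varying systems or fixed final time, a corresponding result holds at the times where the costate is nonzero. We make the criterion explicit for polyhedra and for soft landing with a glide slope and a speed limit.

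## 1 Introduction

This paper determines where the convex relaxation of a non-convex control constraint can fail when a convex state constraint is active. The question comes from planetary soft landing [2]. A lander cannot throttle its engine below a positive level, so its set of controls is not convex. It must also stay above a glide slope and below a speed limit, and an optimal trajectory may ride on either constraint.

Açıkmeşe and Blackmore [1, Theorem 2] proved, under controllability and transversality hypotheses, that an optimal solution of the relaxation is feasible for the original problem if the state never touches the boundary of its feasible set $\mathcal X$. They extended this to discrete sets of contact times, as did Malyuta and Açıkmeşe [14] for semi-continuous inputs. The survey [15] retains this restriction for general convex sets. Boundary arcs have been treated for special constraints. Harris and Açıkmeşe considered quadratic constraints [9] and linear constraints [10], the latter under a strong controllability hypothesis. The dual hypothesis, strong observability, is used in [11,21]. Yang et al. [22,23] gave sufficient conditions for convex hull relaxations that unify several of these tests. Leparoux, Hérissé and Jean [13] analyzed a landing model with an active glide slope, and fixed final times are studied in [12]. These works give sufficient conditions.

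We replace the forbidden set $\partial\mathcal X$ of [1] by a subset of it, the failure set, and we allow any compact control set whose convex hull has interior. We assume controllability, a closed convex $\mathcal X$ with nonempty interior, and a constraint qualification that is implied by the interior hypothesis of [1]. Nothing is assumed about the contact times. For time-invariant problems with free final time, infeasible controls occur only on the failure set (Theorem 2). If the data are semialgebraic, or more generally globally subanalytic, the failure set is also minimal up to closure. This gives a necessary and sufficient condition, for each given $\mathcal X$, for all solutions satisfying the qualification to be lossless. Time-varying and fixed-time problems are covered at the times where the costate is nonzero (Theorem 1). Constraints with empty interior, such as the subspaces allowed in [10], are outside our setting.

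Several of the tools are classical. Costates of bounded variation for convex problems go back to Rockafellar [17]; see also [20]. Calmness and its generic validity are due to Clarke [5]. Our recursion is a tangent cone version of the weakly unobservable subspace algorithm [19] and of the constraint algorithms for implicit differential equations [4,8,16]. Decidability of real differential conditions appears in Singer's work [18]. Our contribution is to show that such a recursion captures the failure of the relaxation exactly. In particular, a failure on any set of times of positive measure forces the existence of an analytic failing arc.

We use the following notation. $\mathbb B$ is the closed Euclidean unit ball. The symbols int, cl and $\partial$ applied to a set denote its interior, closure and boundary, and $\partial\ell$ is the subdifferential of a convex function $\ell$. $N_{\mathcal X}(x)$ is the normal cone of $\mathcal X$ at $x$, empty if $x\notin\mathcal X$. For $z\in\mathcal Z$, the tangent cone $T_{\mathcal Z}(z)$ consists of all limits of $(z_i-z)/s_i$ with $z_i\in\mathcal Z$ and $s_i\downarrow0$. $\Phi(t,s)$ is the transition matrix of $A(\cdot)$.

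## 2 Problem Formulation

**Original Optimal Control Problem (OCP)**

$$
\begin{aligned}
\min\ & h_0(t_0,t_f,x(t_0),x(t_f))+k\int_{t_0}^{t_f}g_0(u(t))\,dt\quad\text{s.t.}\\
&\dot x=A(t)x+B(t)u+w(t),\qquad x(t)\in\mathcal X,\quad u(t)\in\mathcal U,\\
&(t_0,t_f)\in\mathcal E_t,\qquad (x(t_0),x(t_f))\in\mathcal E_x .
\end{aligned}\tag{1}
$$

Time ranges over an interval $\mathbb T$, and $t_0<t_f$. The matrices $A,B$ are piecewise analytic, and $w$ is measurable and locally bounded. The set $\mathcal X\subset\mathbb R^n$ is closed and convex with nonempty interior. The set $\mathcal U\subset\mathbb R^m$ is compact, and its convex hull has nonempty interior. The function $g_0$ is continuous and $k\ge0$. The function $h_0$ is convex and differentiable, and $\mathcal E_t,\mathcal E_x$ are affine sets.

We call $(h_0,\mathcal E_t,\mathcal E_x)$ the *boundary data*. The problem is *time-invariant* if $A,B,w$ are constant and $\mathbb T=\mathbb R$. The final time is *free* if $\mathcal E_t$ is invariant under translations of $t_f$.

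The control sets of [1] have the form

$$
\mathcal U=\mathcal U_1\setminus\mathcal U_2,\qquad \emptyset\ne\mathcal U_2=\{u: g_i(u)<1,\ i=1,\dots,q\}\subset\mathcal U_1,\tag{2}
$$

where $\mathcal U_1$ is compact and convex, and $g_0,\dots,g_q$ are convex on $\mathbb R^m$.

We call a set or function *tame* if it is globally subanalytic. Semialgebraic objects are tame, and so are analytic functions restricted to compact intervals. We use four facts [6,7].

- **(T1)** A set defined from tame sets by a first-order formula is tame.
- **(T2)** If $\mathcal S\neq\emptyset$ is tame, then $\dim(\operatorname{cl}\mathcal S\setminus\mathcal S)<\dim\mathcal S$.
- **(T3)** A tame set-valued map with nonempty values has a tame selection.
- **(T4)** The domain of a tame map splits into finitely many tame analytic submanifolds, on each of which the map is analytic.

## 3 Main Technical Result

This section proves Theorems 1 and 2 for the following relaxation.

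**Relaxed Optimal Control Problem (RCP)**

$$
\begin{aligned}
\min\ & h_0(t_0,t_f,x(t_0),x(t_f))+\int_{t_0}^{t_f}\ell(u(t))\,dt\quad\text{s.t.}\\
&\dot x=A(t)x+B(t)u+w(t),\qquad x(t)\in\mathcal X,\quad u(t)\in\mathcal K,\\
&(t_0,t_f)\in\mathcal E_t,\qquad (x(t_0),x(t_f))\in\mathcal E_x .
\end{aligned}\tag{3}
$$

Here $\mathcal K$ is compact and convex with nonempty interior. The function $\ell$ is convex, lower semicontinuous and bounded on $\mathcal K$, and equals $+\infty$ elsewhere. We also specify a Borel set $\mathcal W\subset\mathcal K$ of unwanted controls. Two choices are of interest.

- **(R1)** For the sets (2), take $\mathcal K=\mathcal U_1$, $\ell=k\max\{1,g_0,\dots,g_q\}$ and $\mathcal W=\mathcal U_2$. This is the relaxation of [1] with its slack variable minimized out.
- **(R2)** For any $\mathcal U$, take $\mathcal K=\operatorname{conv}\mathcal U$, let $\ell$ be the convex envelope of $kg_0|_{\mathcal U}$, and take $\mathcal W=\{u\in\mathcal K: u\notin\mathcal U\text{ or }\ell(u)<kg_0(u)\}$.

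The *data are tame* if $A,B,w,\mathcal X,\mathcal K,\ell|_{\mathcal K},\mathcal W$ are tame.

**Definition 1** *A* solution *is a globally optimal solution of the RCP, and $\mathbf J^*$ is its cost. A solution is* lossless *if $u(t)\notin\mathcal W$ a.e.*

**Proposition 1** *In (R1) and (R2), a lossless solution is feasible for the OCP. It is optimal for the OCP in (R2), and in (R1) if $k=0$, or if $q=1$ and $g_1=g_0$.*

**Proof:** In both cases $\mathcal K\setminus\mathcal W\subset\mathcal U\subset\mathcal K$. In the listed cases, $\ell\le kg_0$ on $\mathcal U$, with equality on $\mathcal K\setminus\mathcal W$. So $\mathbf J^*$ is a lower bound for the OCP, and a lossless solution attains it. ■

**Definition 2** *A* costate *of a solution $(x,u)$ on an interval $I$ is an a.e. differentiable function $\lambda$ such that, a.e. on $I$,*

$$
\nu:=\dot\lambda+A^T\lambda\in N_{\mathcal X}(x),\qquad B^T\lambda\in\partial\ell(u).\tag{4}
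$$

*A* singular arc *is a tuple $(x,\lambda,u,\nu)$ of analytic functions on an open interval, with $\ell(u(\cdot))$ analytic, that satisfies the dynamics, (4), and $u(t)\in\mathcal W$ at every time.*

For time-invariant problems the Hamiltonian is

$$
H(x,\lambda)=\lambda^T(Ax+w)+\max_{u'\in\mathcal K}\big(\lambda^TBu'-\ell(u')\big).
$$

Under (4) it equals $\lambda^T\dot x-\ell(u)$.

For $z=(t,x,\lambda)$, let $F(z)$ be the set of vectors

$$
\big(1,\ A(t)x+B(t)u+w(t),\ -A(t)^T\lambda+\nu\big)
$$

with $u\in\mathcal W$, $B(t)^T\lambda\in\partial\ell(u)$ and $\nu\in N_{\mathcal X}(x)$. Given $\mathcal Y\subset\mathbb T\times\mathbb R^{2n}$, define

$$
\mathcal Z_0=\mathcal Y,\qquad \mathcal Z_{j+1}=\{z\in\mathcal Z_j: F(z)\cap T_{\mathcal Z_j}(z)\ne\emptyset\},\qquad \mathcal Z(\mathcal Y)=\bigcap_j\mathcal Z_j .\tag{5}
$$

**Definition 3** *The* failure set *$\mathcal D$ is the projection of $\mathcal Z(\{\lambda\neq0\})$ onto the $(t,x)$ coordinates. For a time-invariant problem and $c\in\mathbb R$, the* failure set *$\mathcal D_c$ is the projection of $\mathcal Z(\{H=c\})$ onto the $x$ coordinates.*

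These sets do not depend on the boundary data. We need two conditions and three lemmas.

**Condition 1** *The pair $\{A(\cdot),B(\cdot)\}$ is controllable on every interval. That is, no nonzero solution of $\dot\lambda=-A^T\lambda$ has $B^T\lambda\equiv0$ on an interval.*

The RCP is *calm* if there is $\Lambda\ge0$ such that, for all small $r>0$, replacing $\mathcal X$ by $\mathcal X+r\mathbb B$ lowers the optimal cost by at most $\Lambda r$.

**Condition 2** *The solution is defined on $[t_0,t_f]$, and the RCP has a feasible pair $(\bar x,\bar u)$ on the same interval such that:*

*(a) $\bar x(t)\in\operatorname{int}\mathcal X$ for $t_0<t<t_f$, or the RCP is calm;*

*(b) $\mathcal W\subset\operatorname{int}\mathcal K$, or $\bar u(t)\in\operatorname{int}\mathcal K$ on a set of positive measure.*

**Lemma 1** *Let Conditions 1 and 2 hold for a solution $(x,u)$ that is not lossless. Then it has a costate on every compact interval $I\subset(t_0,t_f)$. In the time-invariant case the costate can be chosen with $H(x,\lambda)$ a.e. constant. If moreover $t_f$ is free, the constant can be taken to be the value of $\partial h_0/\partial t_f$ at the solution.*

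**Proof:** If $\mathcal W\subset\operatorname{int}\mathcal K$, replace $(\bar x,\bar u)$ by its average with $(x,u)$. This preserves (a). In all cases we then have $\bar u(t)\in\operatorname{int}\mathcal K$ on a set of positive measure.

Choose $[a,b]\subset(t_0,t_f)$ containing $I$, a set $G\subset[a,b]$ of positive measure, and $\delta>0$ such that $\bar u(t)+\delta\mathbb B\subset\mathcal K$ on $G$. If the first alternative of (a) holds, require also $\bar x(t)+\delta\mathbb B\subset\mathcal X$ on $[a,b]$.

For $y\in\mathbb R^n$, let $\eta_y(t)=B(t)^T\Phi(b,t)^Ty$ on $G$ and $\eta_y=0$ elsewhere. Let $\dot\zeta_y=A\zeta_y+B\eta_y$ with $\zeta_y(a)=0$. Then $\zeta_y(b)=Qy$, where $y^TQy=\int\|\eta_y\|^2dt$. By Condition 1 and piecewise analyticity, $Q$ is invertible. Fix $r>0$ such that $\|y\|\le r$ implies $\|\eta_y\|\le\delta$ and $\|\zeta_y\|\le\delta/3$ on $[a,b]$.

Define a subspace $\Omega\subset L^\infty[a,b]$ as follows. It is $\{0\}$ for a time-varying problem. For a time-invariant problem it is the whole space if $t_f$ is free, and the functions of mean zero otherwise. Let $c_0$ be the value of $\partial h_0/\partial t_f$ at the solution.

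A *variation* consists of a measurable $\hat u:[a,b]\to\mathcal K$, a function $\omega\in\Omega$, and a continuous $\hat x:[a,b]\to\mathcal X$. To it we associate

$$
\begin{aligned}
&\dot\xi=A\xi+B(\hat u-u)+\omega\dot x,\qquad \xi(a)=0,\\
&L=\int_a^b\big[\ell(\hat u)-\ell(u)+\omega(\ell(u)+c_0)\big]dt,\qquad
e=\|\xi(b)\|+\max_{[a,b]}\|x+\xi-\hat x\|.
\end{aligned}
$$

We first show that there is a constant $M$ with

$$
L+Me\ge0\quad\text{for all variations.}\tag{6}
$$

Put $M_1=\max\{3/\delta,\,2\|Q^{-1}\|/r\}$. Fix a variation and a number $\kappa>M_1e$, and let $\epsilon>0$ be small. Outside $[a,b]$ set

$$
(x_\epsilon,u_\epsilon)=(1-\kappa\epsilon)(x,u)+\kappa\epsilon(\bar x,\bar u),\qquad\omega=0.
$$

On $[a,b]$, for $\|y\|\le r$, set

$$
u_\epsilon=(1-\epsilon-\kappa\epsilon)u+\epsilon\hat u+\kappa\epsilon(\bar u+\eta_y)\in\mathcal K,\qquad
\dot x_\epsilon=(1+\epsilon\omega)(Ax_\epsilon+Bu_\epsilon+w),
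$$

with $x_\epsilon$ continuous at $a$.

The function $\tilde x=x+\epsilon\xi+\kappa\epsilon(\bar x-x+\zeta_y)$ has the same value at $a$ and satisfies $\dot{\tilde x}=A\tilde x+Bu_\epsilon+w+\epsilon\omega\dot x$. Hence $R=x_\epsilon-\tilde x$ satisfies

$$
\dot R=(1+\epsilon\omega)AR+\epsilon\omega(A\tilde x+Bu_\epsilon+w-\dot x),\qquad R(a)=0.
$$

The last bracket is $O(\epsilon)$, so $R=O(\epsilon^2)$ uniformly in $t$ and $y$. Continuity of $x_\epsilon$ at $b$ is equivalent to

$$
y=-\kappa^{-1}Q^{-1}\big(\xi(b)+R(b)/\epsilon\big).
$$

The right side is continuous in $y$ and has norm at most $r/2+O(\epsilon)$. Brouwer's theorem gives a solution with $\|y\|\le r$, which we fix. On $[a,b]$ we then have

$$
x_\epsilon=(1-\epsilon-\kappa\epsilon)x+\epsilon\hat x+\kappa\epsilon\Big[\bar x+\zeta_y+\frac{x+\xi-\hat x}{\kappa}+\frac R{\kappa\epsilon}\Big].
$$

For small $\epsilon$ the bracket is within $\delta$ of $\bar x$. Thus $x_\epsilon$ takes values in $\mathcal X$ under the first alternative of (a), and in $\mathcal X+\kappa\epsilon\delta\mathbb B$ in any case.

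Now pass to the time variable $t+\epsilon\int_{t_0}^t\omega$. Since $\omega\neq0$ only for time-invariant problems, the new pair satisfies the dynamics. It satisfies the boundary conditions by the choice of $\Omega$ and because $\mathcal E_x$ is affine. Its running cost is $\int(1+\epsilon\omega)\ell(u_\epsilon)dt$. Convexity of $\ell$ and differentiability of $h_0$ bound its total cost by

$$
\mathbf J^*+\epsilon L+M_2\kappa\epsilon+o(\epsilon).
$$

Here $M_2$ depends only on the oscillation of $\ell$ on $\mathcal K$, on $t_f-t_0$, on the gradient of $h_0$, and on the end values of $\bar x-x$.

By optimality or calmness, the cost is at least $\mathbf J^*-\Lambda\delta\kappa\epsilon$, with $\Lambda=0$ under the first alternative. Letting $\epsilon\downarrow0$ and then $\kappa\downarrow M_1e$ proves (6) with $M=M_1(M_2+\Lambda\delta)$.

Next we separate two convex subsets of $\mathbb R\times\mathbb R^n\times C([a,b],\mathbb R^n)$. The first consists of the triples $(s,\xi(b),x+\xi-\hat x)$ with $s\ge L$, over all variations. The second is the open cone $\{(s,\zeta,\phi):s+M(\|\zeta\|+\|\phi\|_\infty)<0\}$. They are disjoint by (6). So some continuous linear functional is nonnegative on the first set and negative on the second. Its coefficient of $s$ is positive, since $(-1,0,0)$ is in the cone. Hence there are $\psi\in\mathbb R^n$ and a finite vector measure $\mu$ with

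$$
L+\psi^T\xi(b)+\int_{[a,b]}(x+\xi-\hat x)^Td\mu\ge0\quad\text{for all variations.}\tag{7}
$$

Let $\nu$ be the density of the absolutely continuous part of $\mu$, and define

$$
\lambda(t)=-\Phi(b,t)^T\psi-\int_{[t,b]}\Phi(s,t)^Td\mu(s).
$$

Then $\lambda$ has bounded variation and $\dot\lambda=-A^T\lambda+\nu$ a.e.

In (7) take $\hat u=u$, $\omega=0$ and $\hat x=x+\varphi\,(x_1-x)$, where $x_1\in\mathcal X$ and $\varphi:[a,b]\to[0,1]$ is continuous. This shows that the measure $(x_1-x)^Td\mu$ is nonpositive. Letting $x_1$ range over a countable dense subset of $\mathcal X$ gives $\nu\in N_{\mathcal X}(x)$ a.e.

Finally take $\hat x=x$. By Fubini's theorem, (7) becomes

$$
\int_a^b\big[\ell(\hat u)-\ell(u)-\lambda^TB(\hat u-u)\big]dt+\int_a^b\omega\big[\ell(u)+c_0-\lambda^T\dot x\big]dt\ge0 .
$$

Take $\omega=0$, and let $\hat u=u_1$ on an arbitrary measurable set and $\hat u=u$ elsewhere. Letting $(u_1,\ell(u_1))$ range over a countable dense subset of the graph of $\ell|_{\mathcal K}$ gives $B^T\lambda\in\partial\ell(u)$ a.e. Taking $\hat u=u$ shows that $H-c_0$ is orthogonal to $\Omega$, which gives the claims about $H$. ■

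**Lemma 2** *Let $\mathcal Y\subset\mathbb T\times\mathbb R^{2n}$ and $\mathcal Z=\mathcal Z(\mathcal Y)$.*

*(i) Let $\lambda$ be a costate of a solution on $I$, and put $z(t)=(t,x(t),\lambda(t))$. Then $z(t)\in\mathcal Z$ for a.e. $t\in I$ such that $u(t)\in\mathcal W$ and $z(t)\in\mathcal Y$. Also, every singular arc that lies in $\mathcal Y$ lies in $\mathcal Z$.*

*(ii) If the data and $\mathcal Y$ are tame, then $\mathcal Z=\mathcal Z_{2n+2}$, this set is tame, and the points of the singular arcs lying in $\mathcal Y$ are dense in it.*

**Proof:** Proof of (i): Let $S_j=\{t\in I:u(t)\in\mathcal W,\ z(t)\in\mathcal Z_j\}$. In any subset of $\mathbb R$, all but countably many points are limits from the right of other points of the subset. At such a point of $S_j$, if $z$ is differentiable, then $\dot z(t)\in T_{\mathcal Z_j}(z(t))$. By (4), $\dot z(t)\in F(z(t))$ a.e. on $S_j$. So $S_j\setminus S_{j+1}$ is a null set for every $j$, which proves the first claim. For a singular arc the same induction holds at every time.

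Proof of (ii): Each $\mathcal Z_j$ is tame by (T1). Put $\mathcal R_j=\mathcal Z_j\setminus\mathcal Z_{j+1}$. We claim that

$$
\mathcal R_{j+1}\subset\operatorname{cl}\mathcal R_j\setminus\mathcal R_j.\tag{8}
$$

Let $z\in\mathcal R_{j+1}$. Then $z\in\mathcal Z_{j+1}$, so $z\notin\mathcal R_j$ and $F(z)$ meets $T_{\mathcal Z_j}(z)$. If $z\notin\operatorname{cl}\mathcal R_j$, then $\mathcal Z_j$ and $\mathcal Z_{j+1}$ agree near $z$ and have the same tangent cone there. This would give $z\in\mathcal Z_{j+2}$, a contradiction. So (8) holds.

By (T2) and (8), the dimension of $\mathcal R_j$ drops at each step until the set is empty. Since $\dim\mathcal R_0\le2n+1$, we get $\mathcal R_j=\emptyset$ for $j\ge2n+2$. Hence $\mathcal Z=\mathcal Z_{2n+2}$, and $F(z)$ meets $T_{\mathcal Z}(z)$ at every $z\in\mathcal Z$.

By (T3) there are tame functions $u(z),\nu(z)$ on $\mathcal Z$, admissible in the definition of $F(z)$, whose associated vector $f(z)$ lies in $T_{\mathcal Z}(z)$. By (T4), split $\mathcal Z$ into finitely many analytic submanifolds on which $u,\nu,\ell\circ u$ and $f$ are analytic.

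Let $O$ be an open set meeting $\mathcal Z$, and let $\mathcal M$ be a piece of largest dimension among those meeting $O$. By (T2), the closures of the other pieces that meet $O$ intersect $\mathcal M$ in sets of smaller dimension. So there is $z_*\in\mathcal M\cap O$ near which $\mathcal Z=\mathcal M$. Near $z_*$, $f$ is therefore an analytic vector field tangent to $\mathcal M$. Its first component is $1$, so its integral curve through $z_*$ is parametrized by $t$. This curve gives a singular arc in $\mathcal Y$. ■

**Lemma 3** *Let $(x,\lambda,u,\nu)$ be a singular arc and $t_*$ a time in its domain. For every sufficiently short $[a,b]\ni t_*$ the following hold.*

*(i) The restriction of $(x,u)$ to $[a,b]$ is a solution, satisfying Condition 2, of an RCP with fixed times and linear $h_0$.*

*(ii) Suppose the problem is time-invariant and $H=c$ along the arc. Then the restriction is also a solution, satisfying Condition 2, of an RCP with free final time and $\partial h_0/\partial t_f=c$ at this solution. Every solution $(x',u')$ of that RCP is defined on $[a,b]$ and satisfies $\nu^T(x'-x)\equiv0$.*

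**Proof:** In both parts we fix $t_0=a$ and leave both end states free. Start at an interior point of $\mathcal X$ and apply a constant control in $\operatorname{int}\mathcal K$. If $[a,b]$ is short, the state stays in $\operatorname{int}\mathcal X$, which gives Condition 2.

Let $(x',u')$ be feasible on an interval $[a,b']$ inside the domain of the arc. We have

$$
\frac d{dt}\lambda^T(x'-x)=\nu^T(x'-x)+\lambda^TB(u'-u).
$$

So (4) gives

$$
\int_a^{b'}\big(\ell(u')-\ell(u)\big)dt\ \ge\ \Big[\lambda^T(x'-x)\Big]_a^{b'}+\int_a^{b'}\nu^T(x-x')\,dt,\tag{9}
$$

and the last integrand is nonnegative. Part (i) follows with $t_f=b$ and $h_0(t_0,t_f,x_0,x_f)=\lambda(a)^Tx_0-\lambda(b)^Tx_f$.

For (ii), take

$$
h_0=c\,t_f+\lambda(a)^Tx_0-\lambda(b)^Tx_f+M\big[(t_f-b)^2+\|x_0-x(a)\|^2+\|x_f-x(b)\|^2\big].
$$

For a feasible pair on any interval $[a,b']$, put $\tau=b'-b$, $\Delta_0=x'(a)-x(a)$, $\Delta=x'(b')-x(b)$ and $\Sigma=\tau^2+\|\Delta_0\|^2+\|\Delta\|^2$. Its cost exceeds that of the arc by

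$$
\Gamma=c\tau+\lambda(a)^T\Delta_0-\lambda(b)^T\Delta+M\Sigma+\int_a^{b'}\ell(u')dt-\int_a^b\ell(u)dt .
$$

Fix $\tau_0>0$ such that $[b-\tau_0,b+\tau_0]$ lies in the domain of the arc. For $|\tau|\le\tau_0$,

$$
\lambda(b')^T\big(x'(b')-x(b')\big)+\int_b^{b'}\ell(u)dt
=\lambda(b)^T\Delta-\tau\big[\lambda^T\dot x-\ell(u)\big]_{t=b}+O(\Sigma).
$$

The bracket equals $c$. Hence (9) yields

$$
\Gamma\ge(M-C)\Sigma+\int_a^{b'}\nu^T(x-x')dt,
$$

with $C$ independent of $M$ and of $(x',u')$.

For $|\tau|>\tau_0$, boundedness of $\ell$ gives $\Gamma\ge M\Sigma-C'(1+\sqrt\Sigma)\ge(M-C'')\Sigma$, because $\Sigma\ge\tau_0^2$. Choose $M>\max\{C,C''\}$. Then $\Gamma\ge0$, and equality forces $\Sigma=0$ and $\nu^T(x'-x)\equiv0$. ■

**Remark 1** *On Condition 2:* In (R1), part (b) is automatic. The interior hypothesis of [1] implies (a), with $\bar x=x$. The end states may lie on $\partial\mathcal X$, as they do when a vehicle lands at the apex of a glide slope cone.

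Calmness is useful when no interior trajectory of the same duration exists, as can happen in minimum time problems. It is generic in the following sense. For any boundary data, the optimal cost with state set $\mathcal X+r\mathbb B$ is nonincreasing in $r$. It therefore has a finite derivative at almost every $r>0$ where it is finite. At each such $r$, the RCP with that state set is calm.

We can now state the main results. The first allows time-varying systems and arbitrary boundary data.

**Theorem 1** *Suppose that Condition 1 holds.*

*(i) A solution that satisfies Condition 2 and is not lossless has a costate on every compact subinterval of $(t_0,t_f)$. For any costate on any interval $I$, and for a.e. $t\in I$,*

$$
u(t)\in\mathcal W\ \Longrightarrow\ \lambda(t)=0\ \text{ or }\ (t,x(t))\in\mathcal D.\tag{10}
$$

*(ii) If the data are tame, then $\mathcal D$ is tame and is obtained from $2n+2$ steps of (5). Moreover, $\operatorname{cl}\mathcal D$ is the smallest closed set that can replace $\mathcal D$ in (i) for all boundary data.*

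**Proof:** Part (i) follows from Lemma 1 and Lemma 2(i) with $\mathcal Y=\{\lambda\ne0\}$. The first claim of (ii) follows from Lemma 2(ii) and (T1).

Let $\mathcal D'$ be a closed set for which (i) holds, and take a singular arc with $\lambda\ne0$ throughout. By Lemma 3(i), each short piece of it is a solution that satisfies Condition 2, has costate $\lambda$, and has $u(t)\in\mathcal W$ at all times. Hence $(t,x(t))\in\mathcal D'$ for almost all $t$, and so for all $t$ by continuity. Such points are dense in $\mathcal D$ by Lemma 2(ii). Thus $\operatorname{cl}\mathcal D\subset\mathcal D'$. ■

For time-invariant problems with free final time, the costate disappears from the statement.

**Theorem 2** *Suppose that the problem is time-invariant and Condition 1 holds. For $c\in\mathbb R$, let $\mathcal S_c$ be the class of solutions, over all boundary data with free final time, that satisfy Condition 2 and have $\partial h_0/\partial t_f=c$.*

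*(i) Every solution in $\mathcal S_c$ has $x(t)\in\mathcal D_c$ for a.e. $t$ such that $u(t)\in\mathcal W$.*

*(ii) If the data are tame, then $\mathcal D_c$ is tame and is obtained from $2n+2$ steps of (5). The set $\operatorname{cl}\mathcal D_c$ is the smallest closed set with property (i), and the following are equivalent:*

- *every solution in $\mathcal S_c$ is lossless;*
- *$\mathcal D_c=\emptyset$;*
- *there is no singular arc with $H\equiv c$.*

*(iii) If the data are semialgebraic with rational coefficients and $c$ is rational, then an algorithm computes $\mathcal D_c$ and decides these statements.*

**Proof:** A lossless solution satisfies (i) trivially. For any other solution in $\mathcal S_c$, Lemma 1 gives a costate with $H=c$ a.e. on each compact subinterval of $(t_0,t_f)$. Apply Lemma 2(i) with $\mathcal Y=\{H=c\}$, and exhaust $(t_0,t_f)$ by countably many such intervals. This proves (i).

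For tame data, $\mathcal Y$ is tame by (T1). By Lemma 2, $\mathcal D_c$ is tame, the recursion stops as stated, and the states on singular arcs with $H\equiv c$ form a dense subset of $\mathcal D_c$. By Lemma 3(ii), each short piece of such an arc belongs to $\mathcal S_c$ and has $u(t)\in\mathcal W$ throughout. So any closed set with property (i) contains these arcs, and hence contains $\operatorname{cl}\mathcal D_c$. The equivalences follow.

For (iii), the Hamiltonian, the subdifferential, and the normal and tangent cones are all given by first-order formulas. The same is then true of $\mathcal Z_{2n+2}$ and its projection. Quantifier elimination over the reals [3] computes this projection and decides whether it is empty. ■

**Remark 2** *On the alternative $\lambda(t)=0$:* It cannot be removed from (10), even under the transversality hypothesis of [1]. Take $\dot x=u$ in $\mathbb R^2$, $1\le\|u\|\le2$, $\mathcal X=\{x_1\le1\}$, $x(0)=0$, $t_0=0$, $t_f=2$, $k=0$ and $h_0=-x_1(t_f)$, with $x(t_f)$ free. That hypothesis holds, and $\mathcal D=\emptyset$ because $B$ is invertible. Yet the infeasible control $u\equiv(1/2,0)$ is optimal for (R1).

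## 4 Convexification of the OCP

We now specialize to (R1). Throughout this section, Condition 1 holds, and either $k=0$ or $g_0\le1$ on $\mathcal U_2$. The second alternative is the inclusion used after equation (20) in the proof in [1]. It holds when $g_1=g_0$.

Then $\ell$ equals its minimum value $k$ on the open set $\mathcal W=\mathcal U_2$, and $\partial\ell=\{0\}$ there. Consequently, wherever $F(z)\neq\emptyset$,

$$
B^T\lambda=0,\qquad\text{and in the time-invariant case}\quad H=\lambda^T(Ax+w)-k.\tag{11}
$$

**Corollary 1** *If $(t,x)\in\mathcal D$ and $A,B$ are analytic near $t$, then $x\in\partial\mathcal X$. In the time-invariant case, $\mathcal D_c$ depends only on the sign of $c+k$. It is contained in $\partial\mathcal X$ if $c+k\ne0$, and it contains $\operatorname{int}\mathcal X$ if $c+k=0$.*

**Proof:** Let $O$ be the open set of triples with $x\in\operatorname{int}\mathcal X$ and $A,B$ analytic near $t$. On $O$ we have $\nu=0$. Put $B_1=B$ and $B_{j+1}=\dot B_j-AB_j$.

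By (11), $B_1^T\lambda$ vanishes on $\mathcal Z_1\cap O$. If $B_j^T\lambda$ vanishes on $\mathcal Z_j\cap O$, then so do its derivatives along tangent vectors of $\mathcal Z_j$. Hence $B_{j+1}^T\lambda$ vanishes on $\mathcal Z_{j+1}\cap O$. At a point of $\mathcal Z\cap O$, all derivatives of $B^T\lambda$ along $\dot\lambda=-A^T\lambda$ therefore vanish, and Condition 1 gives $\lambda=0$. Since $H(x,0)=-k$, both inclusions in $\partial\mathcal X$ follow.

If $c=-k$, take $\lambda\equiv0$ and a constant control in $\mathcal W$. This gives a singular arc through any interior point of $\mathcal X$.

Finally, $\mathcal Z(\mathcal Y)$ is monotone in $\mathcal Y$, and $\mathcal Z_1\subset\mathcal Y\cap\{F\ne\emptyset\}\subset\mathcal Y$. So $\mathcal Z(\mathcal Y)$ depends only on $\mathcal Y\cap\{F\ne\emptyset\}$. By (11) we may thus take $\mathcal Y=\{\lambda^T(Ax+w)=c+k\}$. Multiplication of $\lambda$ by a positive constant commutes with (5), which proves the claim about the sign. ■

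In particular, minimum fuel problems ($c=0$, $k>0$) and minimum time problems ($c>0$, $k=0$) have the same failure set.

**Remark 3** *On the theorem of [1]:* Suppose that the state stays in $\operatorname{int}\mathcal X$ on $[t_0,t_f]$. The Maximum Principle then supplies a solution of $\dot\lambda=-A^T\lambda$, and the transversality hypothesis of [1] makes it nonzero. If the solution were not lossless, the cost multiplier could not vanish. Otherwise $B^T\lambda$ would vanish on a set of positive measure, against Condition 1. After scaling, $\lambda$ would be a nowhere vanishing costate, which contradicts (10) and Corollary 1. So [1, Theorem 2] is the case with no contact.

For strictly convex sets, failure cannot be avoided by choosing another solution.

**Corollary 2** *Suppose that the problem is time-invariant with tame data, $c+k\ne0$, $B$ is injective, and $\partial\mathcal X$ contains no segment. If $\mathcal D_c\ne\emptyset$, then some RCP has a unique solution, which belongs to $\mathcal S_c$ and is not lossless.*

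**Proof:** Take a singular arc with $H\equiv c$ and the RCP of Lemma 3(ii). If $\nu\equiv0$, then (11) and Condition 1 give $\lambda=0$ and $c=-k$. So the analytic function $\nu$ has finitely many zeros on $[a,b]$. Since $\partial\mathcal X$ contains no segment, a nonzero normal exposes a single point. Thus $\nu^T(x'-x)\equiv0$ forces $x'=x$, and then $u'=u$ a.e. ■

For polyhedra the recursion reduces to linear algebra and sign conditions. Let $\mathcal X=\{x:Cx\le d\}$, and let the problem be time-invariant. For sets $\mathcal I\subset\mathcal J$ of row indices, define two spaces of initial values of local analytic solutions:

$$
\begin{aligned}
\mathcal P_{\mathcal J}&=\{(x(0),u(0)):\ \dot x=Ax+Bu+w,\ \ C_{\mathcal J}x\equiv d_{\mathcal J}\},\\
\mathcal Q_{\mathcal I}&=\{(\lambda(0),\beta(0)):\ \dot\lambda=-A^T\lambda+C_{\mathcal I}^T\beta,\ \ B^T\lambda\equiv0\}.
\end{aligned}
$$

The first is affine, possibly empty, and the second is linear. Both are computed by the invariant subspace algorithm [19].

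**Corollary 3** *Suppose that the data are tame and $c+k\ne0$. Then $\mathcal D_c\neq\emptyset$ if and only if, for some $\mathcal I\subset\mathcal J$, there are $(x,u)\in\mathcal P_{\mathcal J}$ and $(\lambda,\beta)\in\mathcal Q_{\mathcal I}$ with*

$$
u\in\mathcal U_2,\qquad C_jx<d_j\ \ (j\notin\mathcal J),\qquad\beta>0,\qquad (c+k)\,\lambda^T(Ax+w)>0.\tag{12}
$$

**Proof:** If $\mathcal D_c\ne\emptyset$, take a singular arc with $H\equiv c$. By analyticity, its set $\mathcal J$ of active rows is constant on a subinterval. By Carathéodory's theorem, each $\nu(t)$ there is a positive combination of linearly independent rows of $C_{\mathcal J}$. One index set $\mathcal I$ serves for uncountably many $t$. By analyticity, $\nu=C_{\mathcal I}^T\beta$ throughout, with $\beta$ analytic and positive at some time. At that time (12) holds, by (11).

Conversely, take solutions with initial values satisfying (12), and put $\nu=C_{\mathcal I}^T\beta$. The conditions (12) persist for a short time, so these solutions form a singular arc. Along it,

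$$
\frac d{dt}\lambda^T(Ax+w)=\dot\lambda^T(\dot x-Bu)+\lambda^TA\dot x=\nu^T\dot x-\dot\lambda^TBu=0,
$$

because $C_{\mathcal I}\dot x=0$ and $B^T\dot\lambda=0$. A positive scaling of $(\lambda,\beta)$ makes $H\equiv c$. ■

Strong observability of $(-A^T,C_{\mathcal I}^T,B^T)$ says that $\lambda=0$ on $\mathcal Q_{\mathcal I}$, which rules out (12). The exact test also uses the sign of $\beta$, the sign of the Hamiltonian term, and the position of $u$.

## 5 Examples

Consider a vehicle with position $p$, velocity $v$, and dynamics

$$
\dot p=v,\qquad \dot v=A_1p+A_2v+u+w_0,
$$

with constant coefficients. Let $\mathcal U=\{1\le\|u\|\le\rho\}$ with $\rho>1$, let $g_0=g_1=\|u\|$, and use (R1). Let $\mathcal X=\mathcal C\times V\mathbb B$, where $V>0$ and $\mathcal C$ is any closed convex semialgebraic set with nonempty interior. The two constraints may be active together. Condition 1 holds, and we take $c+k>0$. We claim that

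$$
\operatorname{cl}\mathcal D_c=\operatorname{cl}\{(p,v):\ p\in\operatorname{int}\mathcal C,\ \|v\|=V,\ \|A_1p+A_2v+w_0\|<1\}.\tag{13}
$$

By Lemma 2 it suffices to find the singular arcs with $H\equiv c$. On such an arc, (11) gives $\lambda_v=0$ and $\lambda_p^Tv=c+k$. The costate equations become $\lambda_p=\nu_v$ and $\dot\lambda_p=\nu_p$. Hence $\|v\|=V$ and $\lambda_p=\beta v$, with the constant $\beta=(c+k)/V^2>0$. It follows that $\nu_p=\beta\dot v$.

Since $\nu_p(t)\in N_{\mathcal C}(p(t))$, the function $s\mapsto\nu_p(t)^Tp(s)$ is maximal at $s=t$. Its second derivative there is $\beta\|\dot v(t)\|^2$, so $\dot v=0$. The arc is thus a straight flight at speed $V$, with control $u=-(A_1p+A_2v+w_0)\in\mathcal U_2$. Conversely, each such flight is a singular arc with $\lambda=(\beta v,0)$ and $\nu=(0,\beta v)$. This proves (13).

Here failure already occurs with fixed end states. Take the end states of such a flight, $t_0=0$, free $t_f$, and $h_0=c\,t_f$. Any feasible pair costs at least

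$$
(c+k)t_f\ \ge\ (c+k)\|p(t_f)-p(0)\|/V,
$$

and only the straight flight attains this bound. The same bound with $V+r$ in place of $V$ shows that the RCP is calm. Its unique solution is infeasible for the OCP at all times.

Now take the planar landing model of [1], with a speed limit added. It has $\mathcal C=\{\gamma|p_1|\le p_2\}$ with $\gamma>0$, and

$$
A_1p=-\theta^2p,\qquad A_2v=2\theta(v_2,-v_1),\qquad w_0=(0,-g),\quad g>0.
$$

The minimum of $\|A_1p+A_2v+w_0\|$ over $\|v\|=V$ is $\big|\,\|\theta^2p-w_0\|-2|\theta|V\,\big|$. For $\theta\neq0$, the norm $\|\theta^2p-w_0\|$ ranges over $(g,\infty)$ as $p$ ranges over $\operatorname{int}\mathcal C$. For $\theta=0$ it equals $g$. In both cases $\mathcal D_c$ is empty exactly when

$$
g\ \ge\ 1+2|\theta|V.\tag{14}
$$

Thus (14) is necessary and sufficient for all solutions in $\mathcal S_c$ to be lossless, however long they ride the glide slope or the speed limit. By Proposition 1, these solutions are then optimal for the OCP. For the value $g=1.5$ used in [1], the condition is $|\theta|V\le1/4$. On a non-rotating planet, it says that the minimum thrust does not exceed the weight.

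## 6 Conclusions

For controllable linear systems under a constraint qualification, we have replaced the interior hypothesis of [1] by a condition involving only a failure set, with no assumption on the contact times. For tame data this set is minimal up to closure. For time-invariant problems with free final time and tame data, its emptiness characterizes losslessness of all qualified solutions. The test is decidable for rational semialgebraic data.

The results have three limits. We do not know whether Condition 2 can be dropped for tame data. In time-varying or fixed-time problems, Theorem 1 says nothing at times where the costate vanishes. Finally, the criterion concerns all solutions: outside cases such as Corollary 2 and Section 5, a nonempty failure set does not rule out that every RCP has at least one lossless solution.
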